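\documentclass[11pt]{article}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\textsc{Equilibrium Existence}}
\newcommand{\EP}{\textsc{Equilibrium President}}

\title{Equilibrium Nominations in Party-Aligned Single-Peaked\\ Plurality Elections: A Short Proof of Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Plurality elections in which each party nominates one candidate and cares only about being among the winners. The main theorem of Faliszewski, Ka\'zmierowski, Lisowski, Schlotter, and Turrini (2026) concerns party-aligned single-peaked preferences. It states that, in this domain, one can decide in polynomial time whether a pure Nash equilibrium exists, and whether a given party wins in one. We give a short, self-contained proof. It reduces each question to a single reachability test, and it neither computes a party axis nor guesses the winning score. It also repairs an error: the algorithm in the arXiv version of their paper can accept an instance that has no equilibrium.
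\end{abstract}

\section{Introduction}

Suppose that a sports federation is about to elect its chair. Each club puts forward one of its members, each delegate supports one name on the ballot, and the nominee with the most votes takes office. A club that expects to lose will replace its nominee if somebody else would win, and this may prompt another club to do the same. Is there a ballot that no club wants to change?

\citet{source} introduced this game, together with the domain of \emph{party-aligned single-peaked} preferences. In this domain the voters share a left-to-right order of the parties, but each voter arranges the members of each party in their own way. The main result of that paper (Theorem~6) is that, for such preferences, the existence of a pure Nash equilibrium can be decided in polynomial time, even if a given party is required to win.\footnote{All result numbers and comments concerning \citet{source} refer to the full version, arXiv:2511.11365, of November 2025.} Their argument first finds the order of the parties, by a recursive recognition algorithm that rests on four lemmas. It then guesses the winning score, runs one dynamic programme from each end of the order, and joins the two at the distinguished party. This takes four more lemmas.

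\paragraph{Our Contribution.}
We prove the same theorem, with no additional assumption and without invoking any earlier result. Two ideas shorten the proof.
\begin{enumerate}
\item \emph{The party axis is not needed.} Join two parties by an edge if they are the first two to appear in some vote. The resulting graph consists of disjoint paths, and listing these paths in any order serves as well as the axis. This removes the recognition algorithm.
\item \emph{Each party can be tested on its own.} Record the five nominees centred at a party, the highest score to the left of its two neighbours, and the highest score to their right. This record tells us whether the party wins with each of its candidates. Nomination schemes are exactly the paths through a graph of such records, so it suffices to delete the bad records and look for a path. This removes the guess, the recursion on pairs of partial scores, and the joining step.
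\end{enumerate}
In the same domain, our graph also counts equilibria and solves the \textsc{Possible} and \textsc{Necessary President} problems (Section~\ref{sec:pospres}).

\begin{remark}
The original argument treats a deviation as successful exactly when it earns at least the old winning score. However, a party can also win by taking votes away from the old winner, and the algorithm can therefore give a wrong answer (Observation~\ref{obs:error}). Our proof accounts for all deviations, so the theorem stands as stated. The observation is not used in the proof; it is marked with~$\star$ and verified in the appendix.
\end{remark}

\paragraph{Related Literature.}
The nomination model goes back to \citet{f16}. Among other results, they solved \textsc{Possible President} in polynomial time for single-peaked profiles in which each party is contiguous on the axis. From \citet{source} we take the fact that a voter can only ever support one of two adjacent parties (their Lemma~5, reproved within our Lemma~\ref{lem:order}), and the idea of grouping the voters accordingly and processing the parties along a line. We know of no other proof of their main theorem. \citet{crssw} studied further voting rules and utilities, and showed that, for unrestricted preferences, equilibrium existence under Plurality is NP-complete even with parties of size at most three.

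Expressing pure equilibria through local constraints is standard for graphical games \citep{ggs,dp}. These results do not apply directly here, because whether a party wins may depend on all nominees. Closest in technique is the dynamic programme of \citet{bp} for Hotelling--Downs games in which candidates maximise their vote share. Its states hold three consecutive positions and two running bounds, and it pads the line with dummy candidates. Prefix and suffix maxima are, of course, a standard device.

\section{Preliminaries}

\subsection{Strategic Nominee Selection}

We follow the terminology of \citet{source}, and write $[k]=\{1,\dots,k\}$. An instance has a set~$C$ of candidates, partitioned into $k$ non-empty \emph{parties}, and a set~$V$ of $n$ voters. Each voter~$v$ has a strict ranking~$\succ_v$ of~$C$, called a \emph{vote}, and the votes form the \emph{profile}.

A \emph{nomination scheme} selects one \emph{nominee} from each party. Each voter then votes for the nominee they rank highest. The \emph{score} of a party is the number of votes for its nominee, and all parties of maximum score \emph{win}. A party has a \emph{Nash deviation} if it does not win, but would win after changing its own nominee while the others keep theirs. A scheme in which no party has a Nash deviation is a \emph{(pure) Nash equilibrium}. We assume $k\ge 2$ and $n\ge 1$, since otherwise every party always wins.

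\subsection{Structured Preferences}

A vote is \emph{single-peaked} with respect to a linear order~$\triangleleft$ of~$C$ if there are no candidates $x\triangleleft y\triangleleft z$ such that $y$ is ranked below both $x$ and~$z$. A \emph{prefix} of a vote is the set of its $t$ highest-ranked candidates, for some~$t$.

\section{Party-Aligned Single-Peakedness}

A profile is \emph{party-aligned single-peaked} if there is a linear order of the parties, the \emph{party axis}, such that each vote is single-peaked with respect to some order of~$C$ that lists the parties as contiguous blocks along this axis. That order is the voter's \emph{perceived axis}. None of these axes is given in the input.

We use just one consequence of the definition:
\begin{itemize}
\item[$(\ast)$] If a party $Y$ lies between parties $X$ and~$Z$ on the party axis, then every prefix of a vote that meets both $X$ and~$Z$ contains all of~$Y$.
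\end{itemize}
Indeed, a member of~$Y$ outside the prefix would be ranked below some $x\in X$ and some $z\in Z$, while lying between them on the perceived axis.

For a voter~$v$, let $A_v$ be the party of $v$'s top candidate, and let $B_v$ be the party of $v$'s best candidate outside~$A_v$.

\begin{lemma}\label{lem:order}
In a party-aligned single-peaked profile, each voter~$v$ votes for the nominee of $A_v$ or of~$B_v$ in every nomination scheme. Moreover, the parties can be numbered $P_1,\dots,P_k$ in $O(n|C|)$ time so that $A_v$ and~$B_v$ have consecutive numbers for every~$v$.
\end{lemma}

\begin{proof}
Fix a party axis, for the analysis only. The shortest prefix of~$\succ_v$ that meets~$B_v$ also meets~$A_v$, and meets no third party. By~$(\ast)$, the parties $A_v$ and~$B_v$ are adjacent on the axis.

Now let $z$ belong to a third party~$Z$. One of $A_v$ and~$B_v$ lies between the other and~$Z$. The prefix ending at~$z$ meets all three parties, so by~$(\ast)$ it contains the middle one, including its nominee. Hence $v$ never votes for~$z$.

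Finally, form the graph on the parties with edge set $\{\{A_v,B_v\}:v\in V\}$, by reading each vote once. All its edges join neighbours on the axis, so its components are paths (possibly single vertices). Traversing these paths one after another gives the numbering.
\end{proof}

\begin{remark}
This numbering need not be a party axis. For four singleton parties and the votes $a\succ b\succ c\succ d$ and $d\succ c\succ b\succ a$, the lemma may return $b,a,c,d$, on which the second vote is not single-peaked.
\end{remark}

\section{Finding a Nash Equilibrium}\label{sec:main}

The two problems of interest are the following.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\EE\ (respectively, \EP)
\begin{description}
\item[Input:] Candidates, parties, and a profile (respectively, also a distinguished party~$P$).
\item[Question:] Is some nomination scheme a Nash equilibrium (respectively, one in which $P$ wins)?
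\end{description}}}
\medskip

\begin{theorem}\label{thm:main}
For party-aligned single-peaked profiles, \EE\ and \EP\ can be solved in polynomial time. More precisely, $O(kp^6n^2)$ unit-cost operations suffice to answer either question and to find a witnessing scheme if there is one, where $p$ is the size of the largest party.
\end{theorem}

The rest of this section contains the proof. Number the parties as in Lemma~\ref{lem:order}.

\paragraph{Scores.}
For $j\in[k-1]$, let $V_j$ be the set of voters~$v$ with $\{A_v,B_v\}=\{P_j,P_{j+1}\}$. These sets partition~$V$. To avoid boundary cases, put $V_j=\emptyset$ for all other~$j$, and let $P_j$ consist of one placeholder~$c_j$ for $j\in\{-1,0,k+1,k+2\}$. By Lemma~\ref{lem:order}, the score of~$P_j$ in a scheme $\vec c=(c_1,\dots,c_k)$ is
\begin{equation}\label{eq:score}
s_j=|\{v\in V_{j-1}:c_j\succ_v c_{j-1}\}|+|\{v\in V_j:c_j\succ_v c_{j+1}\}|,
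\end{equation}
which depends only on $c_{j-1}$, $c_j$, and~$c_{j+1}$. The same formula gives $s_0=s_{k+1}=0$, and it never compares a placeholder. For $i\in[k]$, with $\max\emptyset=0$, let
\[
\ell_i=\max\{s_j:1\le j\le i-2\},\qquad r_i=\max\{s_j:i+2\le j\le k\}.
\]
Given~$\vec c$, these numbers are the unique solution of
\begin{equation}\label{eq:rec}
\ell_1=r_k=0,\qquad \ell_{i+1}=\max(\ell_i,s_{i-1}),\qquad r_i=\max(r_{i+1},s_{i+2})\qquad(i\in[k-1]),
\end{equation}
since these equations determine the $\ell_i$ from left to right and the $r_i$ from right to left.

\paragraph{Views.}
For $i\in[k]$, an \emph{$i$-view} is any tuple
\[
(\ell,\,c_{i-2},c_{i-1},c_i,c_{i+1},c_{i+2},\,r)
\]
with $c_j\in P_j$ and $\ell,r\in\{0,\dots,n\}$, where $\ell=0$ if $i=1$, and $r=0$ if $i=k$. Its five candidates determine $s_{i-1}$, $s_i$, and~$s_{i+1}$ through~\eqref{eq:score}. We call the view
\begin{itemize}
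\item \emph{winning} if $s_i\ge\max(\ell,s_{i-1},s_{i+1},r)$, and
\item \emph{unstable} if it is not winning, but replacing $c_i$ by some other member of~$P_i$ gives a winning view.
\end{itemize}
The $i$-view \emph{of a scheme}~$\vec c$ is $w_i(\vec c)=(\ell_i,c_{i-2},\dots,c_{i+2},r_i)$.

\begin{lemma}\label{lem:view}
Party $P_i$ wins in~$\vec c$ if and only if $w_i(\vec c)$ is winning. It has a Nash deviation in~$\vec c$ if and only if $w_i(\vec c)$ is unstable.
\end{lemma}

\begin{proof}
The highest score among the other parties is $\max(\ell_i,s_{i-1},s_{i+1},r_i)$, which gives the first claim. By~\eqref{eq:score}, changing~$c_i$ affects no score~$s_j$ with $|j-i|\ge2$, and hence affects neither $\ell_i$ nor~$r_i$. So replacing~$c_i$ in the scheme changes its $i$-view in the entry~$c_i$ only. The second claim now follows from the first, applied before and after the replacement.
\end{proof}

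\paragraph{The Graph of Views.}
Let $G$ be the directed graph with $k$ layers whose $i$-th layer consists of all $i$-views. For $i\in[k-1]$, it has an arc
\[
(\ell,c_{i-2},\dots,c_{i+2},r)\longrightarrow(\ell',c_{i-1},\dots,c_{i+3},r')
\]
from an $i$-view to an $(i+1)$-view whenever they agree on $c_{i-1},\dots,c_{i+2}$, as displayed, and
\[
\ell'=\max(\ell,s_{i-1}),\qquad r=\max(r',s_{i+2}).
\]
Here $s_{i-1}$ is determined by the first view and $s_{i+2}$ by the second. A \emph{full path} is a path from layer~$1$ to layer~$k$.

\begin{lemma}\label{lem:paths}
The map $\vec c\mapsto(w_1(\vec c),\dots,w_k(\vec c))$ is a bijection from the nomination schemes to the full paths of~$G$.
\end{lemma}

\begin{proof}
The views of a scheme form a full path by~\eqref{eq:rec}. Conversely, consecutive views on a full path agree on their common parties, so all their candidates come from one uniquely determined scheme~$\vec c$. By the definitions of views and arcs, their numerical entries satisfy~\eqref{eq:rec} for this scheme. As the solution of~\eqref{eq:rec} is unique, the path is $(w_1(\vec c),\dots,w_k(\vec c))$.
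\end{proof}

\paragraph{Algorithm.}
Delete all unstable views from~$G$. For \EP\ with $P=P_\kappa$, also delete the $\kappa$-views that are not winning. By Lemmas~\ref{lem:view} and~\ref{lem:paths}, the remaining full paths correspond exactly to the Nash equilibria (in which $P$ wins, for \EP). One breadth-first search from layer~$1$ finds such a path or shows that there is none.

\paragraph{Running Time.}
Numbering the parties and tabulating~\eqref{eq:score} for all consecutive triples of candidates takes $O(kp^3n)$ time. There are at most $kp^5(n+1)^2$ views, and each is tested with $O(p)$ table look-ups. An arc is determined by its layer, its six candidates, $\ell$, and~$r'$, so there are at most $kp^6(n+1)^2$ arcs to list. Building and searching the graph thus takes $O(kp^6n^2)$ time, and Theorem~\ref{thm:main} follows.\qed

\section{Finding a Possible or Necessary President}\label{sec:pospres}

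In the formulation of \citet{source}, \textsc{Possible President} asks whether a given party wins in some nomination scheme, and \textsc{Necessary President} asks whether it wins in all of them. Since $G$ represents every scheme, it also gives their Theorem~7, as well as a counting version of Theorem~\ref{thm:main}.

\begin{corollary}
For party-aligned single-peaked profiles, one can in polynomial time solve \textsc{Possible} and \textsc{Necessary President}, count the Nash equilibria, and count those in which a given party wins.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:view} and~\ref{lem:paths}, party $P_\kappa$ wins in some scheme if and only if some full path of~$G$ visits a winning $\kappa$-view. It wins in all schemes if and only if no full path visits a non-winning $\kappa$-view. Both are reachability questions. To count equilibria, make the deletions of Section~\ref{sec:main} and count the remaining full paths layer by layer. The numbers involved have polynomially many bits.
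\end{proof}

\section{Discussion}

Table~\ref{tab:compare} compares the ingredients of the two arguments. We do not address the recognition of party-aligned single-peaked profiles, a separate result of \citet{source} that is of interest in its own right.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Step & \citet{source} & This paper\\
\midrule
Ordering the parties & recognition (Lemmas 1--4, Theorem 1) & listing disjoint paths\\
Two parties per voter & Lemma 5 & reproved in Lemma~\ref{lem:order}\\
Winning score & guessed & not needed\\
Search & two recursions, joined (Lemmas 6--8) & one reachability test\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two arguments for Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

A view holds five nominees because a deviation also changes the scores of the deviating party's two neighbours. The original algorithm compares only the party's own new score with the old winning score, and this is not enough.

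\begin{observation}[$\star$]\label{obs:error}
There is a party-aligned single-peaked instance with two parties and three voters that has no Nash equilibrium, but is accepted by the algorithm given for Theorem~6 in the arXiv version of \citet{source}. In particular, Lemma~6 of that version is false.
\end{observation}

Finally, our proof uses the preference domain only through Lemma~\ref{lem:order}. It would be interesting to know which other natural domains confine each voter to a few parties in a similar way.

\appendix
\section{The proof of Observation~\ref{obs:error}}

\begin{proof}
We use the instance from Theorem~3 of \citet{source}, with parties $P_1=\{b_1,b_2\}$ and $P_2=\{a_1,a_2\}$. Its votes, each followed by a perceived axis, are
\begin{align*}
v_1&: a_1\succ b_1\succ a_2\succ b_2, & & b_2\triangleleft b_1\triangleleft a_1\triangleleft a_2;\\
v_2&: b_1\succ a_2\succ b_2\succ a_1, & & b_2\triangleleft b_1\triangleleft a_2\triangleleft a_1;\\
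v_3&: a_2\succ b_2\succ a_1\succ b_1, & & b_1\triangleleft b_2\triangleleft a_2\triangleleft a_1.
\end{align*}
The four schemes $(b_1,a_1)$, $(b_2,a_1)$, $(b_2,a_2)$, $(b_1,a_2)$ have scores $(1,2)$, $(2,1)$, $(0,3)$, $(2,1)$. In each of them, the loser can move to the cyclically next scheme and win. So there is no Nash equilibrium.

Now, in the notation of that paper, take $\kappa=2$, the guess $s^\star=3$, and the scheme $(b_2,a_2)$. Its condition~$(\alpha)$ asks that $b_2$ receive at most $s^\star$ votes, and its condition~$(\beta)$ asks that $b_1$ receive fewer than $s^\star$ votes against~$a_2$. Both hold, as these numbers are $0$ and~$2$. Thus $s_l=3$ is a left-viable score for~$a_2$. No voter supports~$P_2$ in all schemes, so $V_{\ge2}=V^{P_2}=\emptyset$, and $s_r=0$ is right-viable. Hence $s_l+s_r-|V^{P_2}|=s^\star$. Statement~(b) of their Lemma~6 therefore holds and the algorithm accepts, although statement~(a) fails. The reversed party axis is symmetric. The deviation that is missed is~$b_1$, which beats~$a_2$ with only $2<s^\star$ votes.
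\end{proof}

\end{document}
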